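# COMPLEXITY BOUNDS FOR A MEMORY GRADIENT METHOD WITH OPTIMALLY CHOSEN PARAMETERS ON CONVEX QUADRATIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Narushima (2007) proved R-linear convergence of a memory gradient method whose memory term is limited by a safeguard $\nu>-1$, and asked for good choices of its parameters. We bound what any choice can achieve on convex quadratic functions of unrestricted dimension with condition number $\kappa$. Put $K=1/(1+\nu)\ge1$, and let the coefficient of the current gradient be at most a fixed multiple of $1/L$, where $L$ bounds the Hessian. Under the Armijo condition with a fixed constant below $1/2$, the optimal worst-case number of iterations for halving the error is, up to a factor $\log\kappa$, equal to $\kappa/K$ for $K\le\kappa^{2/5}$, to $\kappa^{3/5}$ throughout $\kappa^{2/5}\le K\le\kappa^{4/5}$, to $\kappa/\sqrt K$ for $\kappa^{4/5}\le K\le\kappa$, and to $\sqrt\kappa$ for $K\ge\kappa$. We also determine the dependence on the bound for the gradient coefficient. The lower bounds hold for every memory length, even if the parameters are chosen with full knowledge of the function. The upper bounds allow arbitrarily small trial step sizes. For every fixed nonmonotone window, the first and last regimes are unchanged, and the exponent of $\kappa$ exceeds $1/2$ whenever $K=\kappa^\theta$ with $0\le\theta<1$.

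**Keywords:** Nonlinear programming, memory gradient method, nonmonotone line search, iteration complexity, lower bound.

## 1. Introduction

Our subject is the speed with which a line search method can solve

$$\text{minimize } f(x)=\tfrac12x^TAx, \tag{1.1}$$

where $A$ is a symmetric $n\times n$ matrix with eigenvalues in $[\mu,L]$, $\mu>0$, and $\kappa=L/\mu\ge2$. Write $f_k=f(x_k)$ and $g_k=Ax_k$. Memory gradient methods, which go back to Miele and Cantrell [10] and Cragg and Levy [2], generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\gamma_kg_k+\frac1m\sum_{i=1}^{m}\beta_{ki}d_{k-i}, \tag{1.2}$$

where terms with a negative index are omitted.

Narushima and Yabe [12] gave conditions on the weights $\beta_{ki}$ that guarantee descent. Narushima [11] combined such directions with the nonmonotone line search of Grippo et al. [7] and proved global convergence. Under a stronger condition containing a constant $\nu>-1$, he obtained R-linear convergence for uniformly convex functions from a result of Dai [3]. The conditions leave the weights largely free, and [11] closes by asking how to choose them well. Since the method is meant to accelerate steepest descent, we ask how much acceleration the best choice gives.

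The answer depends on two numbers. The first is $K=1/(1+\nu)$, which bounds the length of the memory term relative to the gradient term. The second is a bound $\Gamma\in[1,\kappa]$ on $L\alpha_k\gamma_k$. With $\rho=\kappa/\Gamma$, define

$$T=\begin{cases}
\kappa/(K\sqrt\Gamma) & \text{if } 1\le K\le\rho^{2/5},\\
\kappa^{3/5}\,\Gamma^{-1/10} & \text{if } \rho^{2/5}\le K\le\rho^{4/5},\\
\kappa/\sqrt{K\Gamma} & \text{if } \rho^{4/5}\le K\le\rho,\\
\sqrt\kappa & \text{if } \rho\le K\le\infty.
\end{cases} \tag{1.3}$$

We construct a problem on which every run satisfying the Armijo condition needs $\Omega(T)$ iterations to halve $f$ (Theorem 3.1). Conversely, $O(T\log\kappa)$ iterations suffice on every problem (1.1), if the Armijo constant is below $1/2$, the memory $m$ is suitably chosen, and small trial step sizes are allowed (Theorem 4.1). For fixed $\Gamma$, a fixed nonmonotone window and $K\le\kappa$, we prove the lower bound $\Omega(\max\{\kappa/K,\sqrt\kappa(\kappa/K)^\eta\})$, where $\eta>0$ depends on the window (Theorem 3.2).

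The second line of (1.3) is the main phenomenon. For $\Gamma=1$, one might expect $K\approx\sqrt\kappa$ to give the optimal order $\sqrt\kappa$, because the heavy ball method of Polyak [14] lengthens the step along the lowest eigenvector by only that factor. Instead, relaxing the safeguard from $\kappa^{2/5}$ to $\kappa^{4/5}$ leaves the exponent at $3/5$. Informally, a method with nonnegative weights and average step length $v$ must either take steps of length $v^2$, or use gradients whose age, measured in accumulated step length, is $v^2$. At that age the gradient has turned by an angle $v^2/\kappa$, while the condition of [11] permits only $v^{-1/2}$. Thus, without long steps, $v$ is at most of order $\kappa^{2/5}$.

The classical lower bound for (1.1) is $\Omega(\sqrt\kappa)$; see Nemirovsky [13]. We know of no earlier stronger bound that covers all parameter choices in [11]. Chebyshev step lengths attain the classical order (Young [15], Gonzaga [4]), and Agarwal et al. [1] analyze the partial acceleration given by shorter Chebyshev steps. Stronger lower bounds are known for the heavy ball method (Goujaud et al. [5], Ma and Zhang [9]) and for gradient descent (Jeong and Hong [8]). Those results concern coefficients fixed in advance and rely on nonquadratic functions. Ours hold on a single quadratic function for all admissible coefficients at once.

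Section 2 specifies the admissible runs. Section 3 proves the lower bounds, and Section 4 constructs runs that attain (1.3). The norm is always Euclidean, and $u_+=\max\{u,0\}$.

## 2. The Memory Gradient Method with Free Parameters

Dividing $f$ by $L$ and multiplying $\gamma_k$ by $L$ changes neither the iterates nor the conditions of [11]. We therefore take $L=1$ and $\mu=1/\kappa$. Fix $\delta\in(0,1)$, $\Gamma\in[1,\kappa]$, $\nu\in[-1,0]$ and an integer $\bar M\ge0$. Put $K=1/(1+\nu)\in[1,\infty]$ and

$$F_k=\max\{f_{k-j}:0\le j\le\min(k,\bar M)\}.$$

**Algorithm 2.1 (Memory Gradient Method with Free Parameters)**

*Step 0.* Take $x_0$ and any integer $m\ge1$. Set $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise choose any $\gamma_k>0$ and $\beta_{ki}\ge0$ such that

$$\beta_{ki}\left(\max\{g_k^Td_{k-i},\ \nu\|g_k\|\|d_{k-i}\|\}+\|g_k\|\|d_{k-i}\|\right)\le\gamma_k\|g_k\|^2 \tag{2.1}$$

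for all $i$, and form $d_k$ by (1.2).

*Step 2.* Choose any $\alpha_k>0$ such that $\alpha_k\gamma_k\le\Gamma$ and

$$f(x_k+\alpha_kd_k)\le F_k+\delta\alpha_kg_k^Td_k. \tag{2.2}$$

*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

We call any resulting sequence a *run*. In [11] the weights are written as $\beta_{ki}=\|g_k\|^2/\psi_{ki}$, and (2.1) is then condition (3.11) of that paper. The case $\nu=-1$ covers its unrestricted condition (2.3), and a run with $\nu>0$ is also a run with $\nu=0$. The sizing parameters and trial step sizes in [11] are bounded above, and $\Gamma$ stands for the product of the two bounds. For $\bar M=0$, (2.2) is the Armijo condition. In every run $F_k$ is nonincreasing, so $f_k\le f_0$.

Put $a_k=\alpha_k\gamma_k$ and $s_k=x_{k+1}-x_k$, and write

$$s_k=-\sigma_kg_k+w_k,\qquad g_k^Tw_k=0,\qquad W_k=-g_k^Ts_k=\sigma_k\|g_k\|^2.$$

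Lemma 3.1 of [11] bounds the angle between $s_k$ and $-g_k$ by $45^\circ$. The following refinement shows that the angle must shrink as the step gets longer.

**Lemma 2.1** *Every run satisfies*

$$0<\sigma_k\le2Ka_k,\qquad \|w_k\|^2\le2a_kW_k,\qquad \|s_k\|^2\le2\sigma_kW_k.$$

*Proof.* Let $u=s_k+a_kg_k=-(\sigma_k-a_k)g_k+w_k$. Averaging (2.1) and using the triangle inequality gives

$$\|u\|+\frac{g_k^Tu}{\|g_k\|}\le a_k\|g_k\|,\qquad \|u\|\le Ka_k\|g_k\|.$$

The first inequality says that $\|u\|\le\sigma_k\|g_k\|$. Hence $\|w_k\|\le\sigma_k\|g_k\|$, which gives the bound on $s_k$. Squaring also gives $\|w_k\|^2\le a_k(2\sigma_k-a_k)\|g_k\|^2$, so $\sigma_k\ge a_k/2$ and $\|w_k\|^2\le2a_kW_k$. The second inequality gives $\sigma_k\le(1+K)a_k$. □

Expanding (1.2) recursively, we obtain

$$s_k=-\sum_{j\le k}c_{kj}g_j,\qquad c_{kj}\ge0,\qquad c_{kk}=a_k.$$

Thus $x_k=p_k(A)x_0$, where the polynomials $p_k$, of degree at most $k$, are defined by

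$$p_0=1,\qquad p_{k+1}(z)=p_k(z)-z\sum_{j\le k}c_{kj}p_j(z). \tag{2.3}$$

We associate with the run the numbers

$$h_k=\sum_{j\le k}c_{kj},\qquad t_k=\sum_{i<k}h_i,\qquad \ell_k=\sum_{j\le k}c_{kj}(t_k-t_j).$$

If $t_k$ is viewed as time, then $\ell_k/h_k$ is the mean age of the gradients used in step $k$.

## 3. Complexity Analysis

This section constructs the hard problems and proves the lower bounds. Until Theorem 3.1 has been proved, $u\lesssim v$ means $u\le Cv$ with $C$ depending only on $\delta$.

For an integer $N\ge1$, let

$$\lambda_i=\frac{1+\mu}2+\frac{1-\mu}2\cos\frac{i\pi}N\qquad(i=0,\dots,N).$$

The first lemma is the standard Chebyshev argument behind the classical lower bound (compare [13]).

**Lemma 3.1** *For every $y\ge0$ there is a probability vector $\pi(y)$ such that every real polynomial $p$ of degree at most $N$ satisfies*

$$p(-y)^2\le\exp\left(2N\sqrt{8(\mu+y)}\right)\sum_{i=0}^N\pi_i(y)p(\lambda_i)^2.$$

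*Proof.* Let $L_i$ be the Lagrange basis for the nodes $\lambda_i$. Put $\Lambda=\sum_i|L_i(-y)|$ and $\pi_i(y)=|L_i(-y)|/\Lambda$. The Cauchy–Schwarz inequality gives $p(-y)^2\le\Lambda^2\sum_i\pi_i(y)p(\lambda_i)^2$.

The signs of $L_i(-y)$ alternate. So do the values $\pm1$ that the Chebyshev polynomial of degree $N$ for $[\mu,1]$ takes at the nodes. Interpolating that polynomial yields $\Lambda=\cosh(N\operatorname{arcosh}(1+u))$, where $u=2(\mu+y)/(1-\mu)\le4(\mu+y)$. Finally, $\operatorname{arcosh}(1+u)\le\sqrt{2u}$. □

For $N\ge\sqrt\kappa$, define the problem $\mathrm P_N$ by

$$A=\operatorname{diag}(\mu,2\mu,\lambda_0,\dots,\lambda_N),\qquad x_0=(\kappa,\kappa/2,\zeta_0,\dots,\zeta_N)^T,$$

$$\tfrac12\lambda_i\zeta_i^2=\frac\kappa4\sum_{j\ge1}2^{-j}\pi_i(4^j\mu).$$

Then $f_0=\kappa$, and the first two components of $g_0$ equal $1$. The last $N+1$ coordinates limit the total weight that a run can give to recent gradients.

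**Lemma 3.2** *Consider a run $x_0,\dots,x_\tau$ on $\mathrm P_N$ with $\tau\le N$. For $0<D\le\kappa$, let $\varphi_k(D)$ be the sum of $c_{kj}$ over those $j\le k$ for which $t_k-t_j\le D$. Then*

$$\sum_{k<\tau}\min\{\varphi_k(D),D\}\le40N\sqrt D.$$

*Proof.* Let $y_j=4^j\mu$ with $j\ge1$. From $f_\tau\le\kappa$ we get $\sum_i\pi_i(y_j)p_\tau(\lambda_i)^2\le2^{j+2}$. Since $N\sqrt{y_j}\ge2^j$, Lemma 3.1 gives

$$p_\tau(-y_j)\le2^{(j+2)/2}\exp(4N\sqrt{y_j})\le\exp(5N\sqrt{y_j}).$$

By (2.3), $p_\tau(-y)$ has nonnegative coefficients as a polynomial in $y$. Put $P_k=p_k(-1/D)$. Choosing $j$ with $1/D\le y_j\le4/D$, we find

$$\log P_\tau\le10N/\sqrt D. \tag{3.1}$$

We next bound $P_\tau$ from below. We have $P_0=1$ and $P_{k+1}=P_k+D^{-1}\sum_jc_{kj}P_j$, so $P_k$ is increasing. For an integer $i\ge-1$, let $b_i$ be the number of indices $k<\tau$ with $t_k<iD$. For $i\ge0$, put

$$\Phi_i=\sum_{b_i\le k<b_{i+1}}\min\{\varphi_k(D),D\}.$$

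In this sum, the numbers $h_k$ other than the last add up to less than $D$. As $\varphi_k(D)\le h_k$, it follows that $\Phi_i\le2D$. Moreover, every $j$ counted in one of these $\varphi_k(D)$ has $t_j\ge(i-1)D$, and hence $j\ge b_{i-1}$. Consequently

$$P_{b_{i+1}}\ge P_{b_i}+\frac{\Phi_i}DP_{b_{i-1}}\ge\left(1+\frac{\Phi_i}D\right)P_{b_{i-1}}.$$

Take logarithms, use $\log(1+u)\ge u/2$ on $[0,2]$, and sum over $i$. This gives $\sum_i\Phi_i\le4D\log P_\tau$, and (3.1) completes the proof. □

The first two coordinates have the opposite effect: they limit the weight of old gradients.

**Lemma 3.3** *In a run on $\mathrm P_N$, suppose that $t_k<\kappa/8$. Then $f_k>f_0/2$, and the step taken from $x_k$ satisfies*

$$\ell_k\le4\kappa\|w_k\|,\qquad |h_k-\sigma_k|\le5\|w_k\|.$$

*Proof.* Let $z\in\{\mu,2\mu\}$. Induction in (2.3) gives $1=p_0(z)\ge\dots\ge p_k(z)\ge1-zt_k$. Thus $p_k(\mu)\ge7/8$ and $p_k(2\mu)\ge3/4$, and

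$$f_k\ge\frac\kappa2\left(\frac78\right)^2+\frac\kappa4\left(\frac34\right)^2>\frac\kappa2.$$

For $j\le k$, (2.3) also gives

$$z(t_k-t_j)p_k(z)\le p_j(z)-p_k(z)\le z(t_k-t_j).$$

Therefore $r(z)=\sum_jc_{kj}p_j(z)/p_k(z)$ satisfies

$$h_k+z\ell_k\le r(z)\le h_k+z\ell_k/p_k(z).$$

In the coordinate belonging to $z$, the vectors $g_k$ and $s_k$ have the components $p_k(z)$ and $-r(z)p_k(z)$. Hence $|r(z)-\sigma_k|\le\frac43\|w_k\|$, and

$$\tfrac67\mu\ell_k\le r(2\mu)-r(\mu)\le\tfrac83\|w_k\|.$$

We conclude that $\mu\ell_k\le\frac{28}9\|w_k\|$ and $|h_k-\sigma_k|\le\frac87\mu\ell_k+\frac43\|w_k\|\le5\|w_k\|$. □

We now combine the two restrictions.

**Lemma 3.4** *Let $K<\infty$ and $H=2K\Gamma$. Suppose that a run on $\mathrm P_N$ has $f_k\le f_0/2$ for some $k\le N$. Let $\tau$ be the first index with $t_\tau\ge\kappa/8$, and put $S=\sum_{k<\tau}\|w_k\|$. Then $\tau\le N$ and*

$$\sum_{k<\tau}a_k\le40N\sqrt\Gamma,\qquad \frac\kappa8\le80KN\sqrt\Gamma+5S, \tag{3.2}$$

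$$\sum_{k<\tau}\left(\sigma_k-9R\|w_k\|\right)_+\le40N\sqrt{\kappa/R}\qquad(1\le R\le\kappa/H). \tag{3.3}$$

*Furthermore,*

$$N>\frac\kappa{640\sqrt H}\qquad\text{or}\qquad S\gtrsim\frac{\kappa^2}{N^2}. \tag{3.4}$$

*Proof.* Lemma 3.3 shows that $\tau\le N$ and

$$\frac\kappa8\le\sum_{k<\tau}h_k\le\sum_{k<\tau}\sigma_k+5S. \tag{3.5}$$

Since $a_k\le\min\{\varphi_k(\Gamma),\Gamma\}$, Lemma 3.2 gives the first part of (3.2). The second part follows from (3.5) and $\sigma_k\le2Ka_k$.

For $D=\kappa/R$ we have $\sigma_k\le H\le D$. By Lemma 3.3,

$$\varphi_k(D)\ge h_k-\ell_k/D\ge\sigma_k-9R\|w_k\|.$$

Thus Lemma 3.2 gives (3.3).

If $N\le\kappa/(640\sqrt H)$, we may take $R=(640N)^2/\kappa$ in (3.3). Then (3.5) yields $\kappa/8\le\kappa/16+14RS$, which proves (3.4). □

The following reduction will be used twice.

**Lemma 3.5** *Let $B>0$. Suppose that $N\ge B$ whenever $N\ge\sqrt\kappa$ and some run on $\mathrm P_N$ halves $f$ within $N$ iterations. Then there is a problem of dimension at most $B+3$ on which every run has $f_k>f_0/2$ for all $k\le B/20$.*

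*Proof.* If the largest integer $N<B$ is at least $\sqrt\kappa$, take $\mathrm P_N$. Otherwise $B\le2\sqrt\kappa$. Put $N=\lfloor B/20\rfloor\le\sqrt\kappa/10$; the case $N=0$ is trivial. Take $A=\operatorname{diag}(\lambda_0,\dots,\lambda_N)$ and $x_0=(\zeta_i)$ with $\frac12\lambda_i\zeta_i^2=\pi_i(0)$. For $k\le N$, Lemma 3.1 with $y=0$ gives $f_k/f_0\ge\exp(-\sqrt8/5)>1/2$. □

**Theorem 3.1** *Let $\bar M=0$. There is a constant $c>0$, depending only on $\delta$, with the following property. For all $\kappa\ge2$, $\Gamma\in[1,\kappa]$ and $K\in[1,\infty]$, there are a problem* (1.1) *of dimension at most $T+3$ and a starting point from which every run, with any memory $m$, satisfies*

$$f_k>f_0/2\qquad\text{for all }k\le cT.$$

*Proof.* Definition (1.3) can be written as

$$T=\max\left\{\sqrt\kappa,\ \ \frac\kappa{K\sqrt\Gamma},\ \ \min\left\{\frac\kappa{\sqrt{K\Gamma}},\ \kappa^{3/5}\Gamma^{-1/10}\right\}\right\}.$$

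Suppose that $N\ge\sqrt\kappa$ and that a run on $\mathrm P_N$ halves $f$ within $N$ iterations. By Lemma 3.5, it suffices to show that $N\gtrsim T$. This is immediate for $K=\infty$, so let $K<\infty$.

The Armijo condition gives $\sum_kW_k\le\kappa/\delta$. By Lemma 2.1 and (3.2),

$$S\le\Big(2\sum_{k<\tau}a_k\Big)^{1/2}\Big(\sum_{k<\tau}W_k\Big)^{1/2}\lesssim\left(\kappa N\sqrt\Gamma\right)^{1/2}. \tag{3.6}$$

Substituting this into the second part of (3.2) and using $K\ge1$, we get $N\gtrsim\kappa/(K\sqrt\Gamma)$.

The first alternative in (3.4) gives $N\gtrsim\kappa/\sqrt{K\Gamma}$. The second, together with (3.6), gives $N^{5/2}\gtrsim\kappa^{3/2}\Gamma^{-1/4}$, that is, $N\gtrsim\kappa^{3/5}\Gamma^{-1/10}$. □

This proof uses the acceptance test only through $f_k\le f_0$ and $\sum_kW_k\lesssim f_0$. It therefore also covers the averaged nonmonotone test of Zhang and Hager [16] with averaging parameters at most $\eta_{\max}<1$, with $c$ depending also on $\eta_{\max}$. Indeed, their reference values satisfy $C_0=f_0$, $f_k\le C_k$ and $C_{k+1}\le C_k-\delta(1-\eta_{\max})W_k$.

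The test (2.2) with $\bar M\ge1$ needs another argument, because a step with large $W_k$ need not lower $F_k$. For the remainder of this section, $M=\bar M\ge1$, and constants in $\lesssim$ may depend on $\delta$, $\Gamma$ and $M$. The next lemma rests on the observation that a quick return to the reference value after such a step requires a long step from a point with a small gradient.

**Lemma 3.6** *Let a run be defined up to $x_{k+M+1}$, and let $X\ge1$ and $R\ge1$. Put $Y=X^{2^{M-1}-1}$ and*

$$\Delta_k=F_k-F_{k+M+1},\qquad \bar\sigma_k=1+\sum_{i=k+1}^{k+M}\sigma_i,\qquad e_k=\sum_{i=k+1}^{k+M}\left(\sigma_i-9R\|w_i\|\right)_+.$$

*Then*

$$W_k\lesssim\bar\sigma_k\Delta_k, \tag{3.7}$$

$$W_k\lesssim\frac{\bar\sigma_k\Delta_k}X+(1+e_k)Y\Delta_k+R\,(Y\Delta_k)^{3/2}. \tag{3.8}$$

*Proof.* Choose $b\in[k+1,k+M+1]$ with $f_b=F_{k+M+1}$. For $k<i\le b$, put $E_i=F_k-f_i$, and let $E=E_{i_0}$ be the largest of these numbers. Then $E_b=\Delta_k$. By (2.2) and the monotonicity of $F_i$,

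$$\delta W_i\le E_{i+1}\qquad(k\le i<b). \tag{3.9}$$

In particular $W_k\lesssim E$, so both claims hold if $E\le2\Delta_k$.

Assume that $E>2\Delta_k$, and let $j$ be the last index with $E_j>E/2$. Then $i_0\le j<b$. For $k<i<b$, Lemma 2.1 and (3.9) give $\|s_i\|^2\lesssim\bar\sigma_kE$ and

$$E_i-E_{i+1}=f_{i+1}-f_i\le\tfrac12\|s_i\|^2\le\sigma_iW_i=\frac{W_i^2}{\|g_i\|^2}. \tag{3.10}$$

For $j<i\le b$, convexity gives

$$E/2\le f_i-f_{i_0}\le\|g_i\|\|x_i-x_{i_0}\|\lesssim\|g_i\|\sqrt{\bar\sigma_kE},$$

so $\|g_i\|^2\gtrsim E/\bar\sigma_k$. With $z_i=\bar\sigma_kE_i/E$, it follows from (3.9) and (3.10) that

$$z_i\lesssim z_{i+1}(1+z_{i+1})\qquad(j<i<b).$$

If $z_b>X$, then $E<\bar\sigma_k\Delta_k/X$. If $z_b\le X$, induction gives $z_{b-l}\lesssim X^{2^l-1}z_b$ for $0\le l\le b-j-1\le M-1$. In that case $E_{j+1}\lesssim Y\Delta_k$, and (3.9) and (3.10) yield

$$W_j\lesssim Y\Delta_k,\qquad E<2E_j\lesssim(1+\sigma_j)Y\Delta_k.$$

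Taking $X=1$ in these two cases proves (3.7). For general $X$, (3.8) follows from $\sigma_j\le e_k+9R\|w_j\|\le e_k+9R\sqrt{2\Gamma W_j}$. □

**Theorem 3.2** *Let $\bar M\ge1$ and $\eta=2^{-\bar M}/36$. There is a constant $c>0$, depending only on $\delta$, $\Gamma$ and $\bar M$, with the following property. For all $\kappa\ge\max\{2,\Gamma\}$ and $1\le K\le\kappa$, there are a problem* (1.1) *and a starting point from which every run, with any memory $m$, satisfies*

$$f_k>f_0/2\qquad\text{for all }k\le c\max\left\{\frac\kappa K,\ \sqrt\kappa\left(\frac\kappa K\right)^\eta\right\}.$$

*Proof.* By Lemma 3.5, it suffices to bound $N$ from below in the situation of Lemma 3.4.

We apply Lemma 3.6 to the indices $k\le\tau-M-1$. Over these indices, $\sum\Delta_k\le(M+1)\kappa$ and $\sum\bar\sigma_k\lesssim N+\Sigma$, where $\Sigma=\sum_{k<\tau}\sigma_k$. For all $k$ we have $\|w_k\|\lesssim\sqrt{W_k}\le\sqrt{\kappa/\delta}$, so the remaining indices contribute $\lesssim\sqrt\kappa$ to $S$. Thus (3.7) and the Cauchy–Schwarz inequality give

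$$S\lesssim\sqrt{\kappa(N+\Sigma)}. \tag{3.11}$$

Since $\Sigma\lesssim KN$, (3.2) yields $\kappa\lesssim KN+\sqrt{\kappa KN}$. Hence $N\gtrsim\kappa/K$.

Put $Z=N/\sqrt\kappa\ge1$ and $U=\kappa/H$. It remains to prove $Z\gtrsim U^\eta$. Under the first alternative in (3.4), $Z\gtrsim\max\{1,\sqrt U\}$, which is enough. We may therefore assume that

$$1\le U\le\kappa,\qquad N\le\kappa,\qquad S\gtrsim\kappa/Z^2.$$

Lemma 3.3 gives $\Sigma\le t_{\tau-1}+5S+H\lesssim\kappa+S$. By (3.11), $S\lesssim\kappa$, and so $\sum\bar\sigma_k\lesssim\kappa$.

Take $R=U^{1/6}$. By (3.3), $\sum(1+e_k)\lesssim\kappa Z/\sqrt R$. By Hölder's inequality, $\sum\Delta_k^{3/4}\lesssim\kappa^{3/4}N^{1/4}$. Summing the square roots of (3.8), we obtain

$$\begin{aligned}
Z^{-2}\lesssim\frac S\kappa&\lesssim\kappa^{-1/2}+X^{-1/2}+(YZ)^{1/2}R^{-1/4}+R^{1/2}Y^{3/4}Z^{1/4}\kappa^{-1/8}\\
&\lesssim X^{-1/2}+Y^{3/4}Z^{1/2}U^{-1/24}.
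\end{aligned}$$

Choose $X=C_1Z^4$, with the constant $C_1$ so large that the term $X^{-1/2}$ can be absorbed into the left side. Since $Y^{3/4}\lesssim Z^{3(2^{M-1}-1)}$, we get $U^{1/24}\lesssim Z^{3\cdot2^{M-1}}$. This is $Z\gtrsim U^\eta$. □

## 4. Parameter Choices Attaining the Bounds

This section shows that Theorem 3.1 is sharp up to a logarithm. We assume $\delta<1/2$ and take $\gamma_k=1$. Constants in $O(\cdot)$ are absolute.

It is convenient to allow $\alpha_k=0$ temporarily. Call a finite sequence (1.2) an *idealized run* if $\beta_{ki}\ge0$, the inequalities (2.1) are strict, and

$$0\le\alpha_k\le\Gamma,\qquad g_k^Td_k<0,\qquad \alpha_kd_k^TAd_k\le-g_k^Td_k. \tag{4.1}$$

Then $\alpha_kd_k^TAd_k<2(1-\delta)(-g_k^Td_k)$, which implies the Armijo condition for (1.1). Replace every zero $\alpha_k$ and $\beta_{ki}$ by a sufficiently small positive number. By continuity, these strict inequalities and the strict inequalities (2.1) persist, and the last iterate changes arbitrarily little. The result is a run of the method in [11], with $\psi_{ki}=\|g_k\|^2/\beta_{ki}$ and with each $\alpha_k$ accepted as the initial trial step size. It is therefore enough to construct idealized runs.

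We work in *epochs*. By homogeneity, let the gradient $\bar g$ at the start of an epoch have norm $1$. The epoch ends as soon as $\|g_k\|\le1/\kappa$. Since $\|g\|^2\le2f\le\kappa\|g\|^2$, it reduces $f$ by a factor of at least $\kappa$. Every iteration within it has $\|g_k\|>1/\kappa$.

In the two lemmas below, $\kappa$ is larger than a suitable absolute constant. We say that *state $\mathcal S(r)$* holds if the current gradient is $p(\!A)\bar g$ for a polynomial $p$ with $|p|\le1$ on $[0,1]$ and $|p|\le\kappa^{-10}$ on $[r,1]$. If $\mathcal S(\mu)$ holds, the epoch is over.

A *gradient step of length $\sigma$* replaces $x$ by $x-\sigma g$. It can be realized in two cases.

* If $\sigma\le\Gamma$, use one iteration with zero weights.
* If $\Gamma<\sigma\le K\Gamma$ and $m=1$, first store $d=-g$ by an iteration with $\alpha=0$. Then take $\alpha=\Gamma$ and $\beta=\sigma/\Gamma-1<K$. This satisfies (2.1) strictly.

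In both cases, (4.1) reduces to $\sigma g^TAg\le\|g\|^2$. This holds if $\sigma\le1$. It also holds if, for some $r$,

$$\sigma\le\kappa,\qquad \sigma r\le1/2,\qquad \|g^{>r}\|\le\kappa^{-5}, \tag{4.2}$$

where $g^{>r}$ is the part of $g$ belonging to eigenvalues greater than $r$.

A *sweep of order $q$* consists of the gradient steps of lengths $1/\sin^2(j\pi/q)$, $j=1,\dots,q-1$, taken in nondecreasing order. All lengths are at most $q^2/4$. This is a variant of Young's Chebyshev steps [15], closely related to the cycles of Grewenig et al. [6]. A sweep multiplies the gradient by $Q_q(A)$, where

$$Q_q(\sin^2\theta)=\left(\frac{\sin q\theta}{q\sin\theta}\right)^2.$$

For $\lambda\in[0,1]$ we have

$$0\le Q_q(\lambda)\le1,\qquad q^2\lambda Q_q(\lambda)\le1,\qquad Q_q(\lambda)\ge1-q^2\lambda/3, \tag{4.3}$$

$$Q_q(\lambda)\le\exp(-\min\{1,q^2\lambda/4\})\qquad(q\ge2). \tag{4.4}$$

The first two bounds are immediate, and they imply the other two when $\lambda\ge4/q^2$. For $\lambda\le4/q^2$, all factors $1-\sigma\lambda$ lie in $[0,1]$ and the lengths sum to $-Q_q'(0)=(q^2-1)/3$, which gives the remaining cases. Every partial product of a sweep has absolute value at most $1$ on $[0,1]$, because the factors of absolute value greater than $1$ come last. Hence a state $\mathcal S(r)$ persists throughout a sweep.

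**Lemma 4.1** *Let $q\ge2$ be a power of two with $q^2/4\le\kappa$, and suppose that gradient steps of length up to $q^2/4$ can be realized. For any $r\in(0,1]$, an idealized run of $O((q+1/(qr))\log\kappa)$ iterations reaches $\mathcal S(r)$ or ends the epoch.*

*Proof.* For $q'=2,4,\dots,q$, perform $\lceil80\log\kappa\rceil$ sweeps of order $q'$. By (4.4), they establish $\mathcal S(1/(2q'^2))$. The sweeps of order $2$ have $\sigma=1$. Those of order $q'\ge4$ start in $\mathcal S(2/q'^2)$, and so satisfy (4.2). Finish with $\lceil10\max\{1,4/(q^2r)\}\log\kappa\rceil$ further sweeps of order $q$. □

For the first two regimes of (1.3), we use heavy ball steps [14] whose momentum is increased in stages.

**Lemma 4.2** *Let $V=\min\{K,\rho^{2/5}\}\ge8$. Let $q\ge1$ be the largest power of two with $q^2\le\Gamma$, and let $m=3q-2$. Then an idealized run completes an epoch in $O(\kappa\log\kappa/(V\sqrt\Gamma))$ iterations.*

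*Proof.* Put $a=q^2$. Let $h_*\ge2$ be the largest power of two not exceeding $\min\{K/4,\rho^{2/5}\}$, and define

$$r_h=\frac1{256\,a\,h^{5/2}}.$$

Lemma 4.1, applied with order $2q$, reaches $\mathcal S(r_2)$ in $O(q\log\kappa)$ iterations, using lengths at most $\Gamma$.

We then perform stages $h=2,4,\dots,h_*$. Stage $h$ starts in $\mathcal S(r_h)$, and we may assume $r_h>\mu$. It will reach $\mathcal S(r')$, where $r'=\max\{\mu,r_{2h}\}$ if $h<h_*$ and $r'=\mu$ if $h=h_*$. The stage consists of

$$J=\left\lceil\frac{60\log\kappa}{har'}\right\rceil$$

cycles. Note that $1+3J\le\kappa^2$ for large $\kappa$.

Let $\beta=1-1/h$ and $v_{-1}=0$, and let $G_j$ be the gradient at the start of cycle $j\ge0$. The cycle moves by $av_j$ and then performs a sweep of order $q$, where

$$v_j=-G_j+\beta v_{j-1},\qquad G_{j+1}=Q_q(A)(G_j+aAv_j).$$

To realize the move, use $q$ iterations with the direction $v_j$. The first $q-1$ have $\alpha=0$, and the last has $\alpha=a$. Each gives the weight $\beta m/q<3$ to the $q$ stored copies of $v_{j-1}$ and zero weight to the other directions. For $j=0$, all weights are zero. A cycle has $2q-1$ iterations, so the copies used are at most $3q-2=m$ iterations old.

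We analyze the stage in an eigenspace with eigenvalue $\lambda$, writing $\xi=a\lambda$ and $Q=Q_q(\lambda)$.

*Small eigenvalues.* Let $\lambda\le r_h$. Put $\omega=8h^2\xi\le1/(32\sqrt h)$ and $\bar u_j=1+\beta+\dots+\beta^j\le h$. In this eigenspace, $v_j=-u_jG_j=-u_j'G_{j+1}$, where

$$u_0=1,\qquad u_j'=\frac{u_j}{Q(1-\xi u_j)},\qquad u_{j+1}=1+\beta u_j'.$$

We claim that $\bar u_j\le u_j\le(1+\omega)\bar u_j$. If this holds for $j$, then $u_j\le2h$, and (4.3) gives $1-3h\xi\le Q(1-\xi u_j)\le1$. Hence $u_j\le u_j'\le(1+4h\xi)u_j\le u_j+\omega$, and the claim follows for $j+1$. Thus these components of $G_j$ do not grow, and

$$\bar u_j\le u_j'\le\left(1+\frac1{16\sqrt h}\right)\bar u_j. \tag{4.5}$$

*Damping.* For any $\lambda\in(0,1]$, a cycle maps $(G_j,v_{j-1})$ to $(G_{j+1},v_j)$ by the matrix

$$B=\begin{pmatrix}Q(1-\xi)&\beta Q\xi\\-1&\beta\end{pmatrix}.$$

By (4.3), its entries have absolute value at most $1$, so $\|B\|\le2$. Its determinant is $\beta Q\ge0$, and its trace is $\beta+Q-Q\xi$. We show that its eigenvalues $z_1,z_2$ have modulus at most

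$$\vartheta=1-\tfrac14\min\{1/h,\ h\xi\}.$$

Nonreal eigenvalues have modulus $\sqrt{\beta Q}\le1-1/(2h)$. If both eigenvalues are nonpositive, their moduli are at most $Q\xi-Q-\beta\le1/h\le1/2$. If both are nonnegative, the numbers $1-z_i$ have positive sum and product. Each is then at least the product divided by the sum, which is

$$\frac{(1-Q)/h+Q\xi}{1/h+1-Q+Q\xi}.$$

For $\xi\ge1$, this is at least $1/(2h)$, because $1-Q+Q\xi\ge1$. For $\xi<1$, (4.3) bounds it below by $(2\xi/3)/(1/h+4\xi/3)\ge\frac27\min\{1,h\xi\}$. This proves the bound on the moduli.

The Schur form of $B$ now gives $\|B^j\|\le(1+3j)\vartheta^j$. For $\lambda\ge r'$ we have $\vartheta\le1-har'/4$, so $\|B^J\|\le\kappa^{-13}$. Together with the analysis of small eigenvalues, this establishes $\mathcal S(r')$ at the end of the stage. Moreover, throughout the stage,

$$\|G_j^{>r_h}\|\le\kappa^{-8},\qquad \|v_j^{>r_h}\|\le\kappa^{-8}. \tag{4.6}$$

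*Admissibility.* For $j\ge1$, (4.5), (4.6) and $\|G_j\|>1/\kappa$ give

$$v_{j-1}=-\bar u_{j-1}(G_j+e),\qquad \|e\|\le\frac{\|G_j\|}{16\sqrt h}+2\kappa^{-8}\le\frac{\|G_j\|}{8\sqrt h}.$$

The angle $\phi$ between $v_{j-1}$ and $-G_j$ is therefore acute, with $1-\cos\phi\le\sin^2\phi\le1/(64h)$. Since $h\le K/4$, the left side of (2.1) is at most

$$3\|G_j\|\|v_{j-1}\|\max\{1-\cos\phi,\ 1/K\}\le3\cdot\frac{9h}8\cdot\frac1{4h}\|G_j\|^2<\|G_j\|^2.$$

Next, $v_j=-\bar u_jG_j-\beta\bar u_{j-1}e$. Hence $-G_j^Tv_j\ge\frac78\bar u_j\|G_j\|^2$ and $\|v_j\|\le\frac98\bar u_j\|G_j\|$, and both bounds also hold for $j=0$. They give

$$a\,v_j^TAv_j\le ar_h\|v_j\|^2+a\kappa^{-16}\le\tfrac12\bar u_j\|G_j\|^2,$$

so the move satisfies (4.1). During the following sweep, $\|g^{>r_h}\|\le(1+a)\kappa^{-8}$ and the lengths are at most $a/4$. Thus (4.2) holds.

*Number of iterations.* A stage $h<h_*$ has $O(h^{3/2}\log\kappa)$ cycles, and the last stage has $O(\kappa\log\kappa/(ah_*))$. Since $h_*^{5/2}\le\kappa/a$, the latter bound also holds for all stages together. Each cycle has fewer than $2q$ iterations. The total, including the initial $O(q\log\kappa)$ iterations, is $O(\kappa\log\kappa/(qh_*))$. Finally, $q>\sqrt\Gamma/2$ and $h_*>V/8$. □

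**Theorem 4.1** *Let $0<\delta<1/2$, $\bar M\ge0$, $\kappa\ge2$, $\Gamma\in[1,\kappa]$ and $K\in[1,\infty]$. There is a memory $m\le3\sqrt\Gamma$, equal to $1$ if $\Gamma<4$, with the following property. For every problem* (1.1)*, every starting point and every $\varepsilon\in(0,1)$, some run reaches $f_k\le\varepsilon f_0$ within*

$$O\left(T\log(\kappa/\varepsilon)\right)$$

*iterations. This run has positive weights, satisfies* (2.1) *strictly, and satisfies the Armijo condition. Its step sizes $\alpha_k$ are positive, but no uniform lower bound on them is asserted.*

*Proof.* At most $1+\log(1/\varepsilon)/\log\kappa$ epochs give $f_k<\varepsilon f_0$ when $f_0>0$. By the perturbation argument at the start of this section, it suffices to complete each epoch by an idealized run of $O(T\log\kappa)$ iterations. For $\kappa$ below an absolute constant, gradient steps of length $1$ do so.

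For larger $\kappa$, first suppose that $K\ge\rho^{4/5}$ or $\min\{K,\rho^{2/5}\}<8$. Apply Lemma 4.1 with $m=1$, $r=\mu$, and the largest power of two $q$ such that $q^2/4\le\min\{K\Gamma,\kappa\}$. The number of iterations is

$$O\left(\max\{\kappa/\sqrt{K\Gamma},\ \sqrt\kappa\}\log\kappa\right),$$

which is $O(T\log\kappa)$ in these cases. In the remaining case, $T=\kappa/(\sqrt\Gamma\min\{K,\rho^{2/5}\})$, and Lemma 4.2 applies. □

Theorems 3.1, 3.2 and 4.1 together have the following consequence for every fixed window.

**Corollary 4.1** *Fix $\delta\in(0,1/2)$, $\Gamma\ge1$ and $\bar M\ge0$, and let $K=\kappa^\theta$ with fixed $\theta\ge0$. Let $N^*(\kappa)$ be the least number of iterations in which some run halves $f$, maximized over all problems* (1.1) *of any dimension and all starting points. As $\kappa\to\infty$:*

1. *$N^*(\kappa)=\kappa^{1-\theta+o(1)}$ if $\theta\le2/5$;*
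2. *$N^*(\kappa)=\kappa^{1/2+o(1)}$ if and only if $\theta\ge1$.*

## 5. Conclusion

For the memory gradient method of [11] with the Armijo condition, we have determined the optimal worst-case halving time on convex quadratic functions up to a factor $\log\kappa$, jointly in the condition number, the safeguard and the bound on the gradient coefficient. The matching runs require $\delta<1/2$ and may use very small trial step sizes. They are meant to prove sharpness, and we make no claim about their practical efficiency.

When the gradient coefficient is $O(1/L)$ and $\nu>-1$ is fixed, no choice of $\psi_{ki}$, of the memory or of a fixed nonmonotone window improves on the order $\kappa$. In that setting, the exponent $1/2$ requires $1+\nu\le\kappa^{-1+o(1)}$.

The lower bounds concern a fixed reduction of the error in high dimension, and do not bound the asymptotic convergence factor on a fixed problem. They reduce to the classical bound when $\Gamma$ is of order $\kappa$, which the sizing rule used in the experiments of [11] permits. For a fixed $\bar M\ge1$ and $2/5<\theta<1$, our upper and lower exponents differ. It remains open whether the test (2.2) can then lower the plateau below $\kappa^{3/5}$.
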